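# On approximation with oversampled box spline framelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much oversampling improves best $n$-term approximation in $L_p(\mathbb R^d)$, $1<p<\infty$, from a tight wavelet frame. The frame is built by the Unitary Extension Principle on a box spline whose directions generate $\mathbb Z^d$, and the oversampling ratio $R$ is one of $2,4,8,\dots,\infty$. Let $m_k$ be the least number of directions lying outside a subspace of codimension $k$. For every nonzero Schwartz function the error is, uniformly in $R$ and up to a power of $\log n$,
$$\max_{1\le k\le d}\ \max\big\{n^{-m_k/k},\ (nR^{d-k})^{-m_k/d}\big\}.$$
The logarithm can be dropped when one index $k$ dominates the others by a power of $n$. We also prove a Jackson inequality on Besov spaces that is uniform in $R$. In one variable the formula does not depend on $R$. In several variables, oversampling divides the asymptotic error by a factor of order $R^{m_1(d-1)/d}$, and free translation raises the saturation order.

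*Key words and phrases.* Framelets, box splines, oversampling, nonlinear approximation, saturation, sparse grids, Besov spaces.

## 1. Introduction

We study how best $n$-term approximation from a spline framelet system depends on the density of the allowed translations. Gribonval and Nielsen [10] considered framelets generated by a univariate B-spline of order $r$, under a positivity assumption on the fundamental function. They showed that, for rates below $r$, one obtains the same approximation spaces from the twice oversampled system, from any further oversampling, and from arbitrary translates and dilates. They also pointed out that the constants in such norm equivalences might hide a practical gain. Borup, Gribonval and Nielsen [3] extended the Besov space characterization to several variables, with a fixed oversampling ratio.

This leaves a natural question: *how does the error depend on the oversampling ratio?* We answer it for box spline framelets in every dimension, for ratios that are powers of two and for free translation.

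Consider, for example, framelets built by the Unitary Extension Principle on the piecewise linear Courant element in the plane. Up to logarithms, they approximate every nonzero Schwartz function with error
$$\max\{(nR)^{-1},\,n^{-3/2}\}.$$
Thus oversampling pays until $R\approx\sqrt n$. At that point these piecewise linear functions achieve the rate normally associated with piecewise quadratics. In general the classical approximation order $m_1$ of the box spline is only the first of $d$ integers $m_1<\dots<m_d$ that govern the error. The index $k$ measures the cost of the singularities of codimension $k$ of the framelets.

The earlier results closest to ours concern the two extreme cases. For fixed $R$, the Jackson inequalities of [3, 5, 10] are limited by the smoothness or approximation order of the refinable function. For free translation, DeVore and Ron [6] and Hangelbroek and Ron [11] obtained Jackson inequalities for kernels such as surface splines and Gaussians. We borrow their idea of dividing the budget of terms among the wavelets of the target function. Dũng and Micchelli [7] approximated periodic functions by translates of a tensor product kernel on Smolyak grids [15], and the related cubature problem for tensor product splines is classical, see [17]. We know of no earlier estimate that is sharp in both $n$ and $R$. The main new tool is a sparse grid that follows a single generic flag of subspaces and yet resolves the singularities of a box spline in all directions at once.

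The paper is organized as follows. Section 2 contains the definitions. In Section 3 we expand one fixed spline in the twice oversampled framelets of any fine scale. Section 4 constructs the sparse grid. The main result, Theorem 5.1, is stated and proved in Section 5. Section 6 contains examples, the failure of the Bernstein inequality for free translates, and open questions. Section 7 concludes.

## 2. Framelets and nonlinear approximation

We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. The constants $c,C>0$ never depend on the number of terms $n$ or on the oversampling ratio $R$.

**2.1. Box spline framelets.** Let $\Xi$ be a list of $N$ nonzero integer vectors, with repetitions allowed, that generate the group $\mathbb Z^d$. The **box spline** $M=M_\Xi$ is defined by
$$\hat M(\xi)=\prod_{v\in\Xi}\frac{1-e^{-2\pi iv\cdot\xi}}{2\pi i\,v\cdot\xi},$$
see [2]. It is bounded and compactly supported, and
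$$|\hat M(\xi)|\le \frac{C}{W(\xi)},\qquad W(\xi):=\prod_{v\in\Xi}(1+|v\cdot\xi|).\tag{2.1}$$
With $z=(e^{-2\pi i\xi_1},\dots,e^{-2\pi i\xi_d})$ we have $\hat M(2\xi)=P_0(z)\hat M(\xi)$, where $P_0(z)=\prod_{v\in\Xi}(1+z^v)/2$.

Throughout, $\Psi$ is a finite set of nonzero functions given by $\hat\psi(2\xi)=P_\psi(z)\hat M(\xi)$, where the masks $P_\psi$ are Laurent polynomials. We say that $\Psi$ is built by the **Unitary Extension Principle** (UEP) if, for $z$ on the unit torus and $\epsilon\in\{\pm1\}^d$,
$$P_0(z)\overline{P_0(\epsilon z)}+\sum_{\psi\in\Psi}P_\psi(z)\overline{P_\psi(\epsilon z)}=\begin{cases}1,&\epsilon=\mathbf 1,\\0,&\text{otherwise.}\end{cases}\tag{2.2}$$
Here $\mathbf 1=(1,\dots,1)$. In that case $\Psi$ generates a tight wavelet frame [13]. Constructions for box splines can be found in [12, 14].

**Definition 2.1.** The set $\Psi$ is **admissible** if its masks have no common zero in $(\mathbb C\setminus\{0\})^d$ other than, possibly, $\mathbf 1$.

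Every UEP system is admissible (Proposition 3.2). So is $\{M(2\,\cdot)\}$, so our results also apply to the box spline itself.

**2.2. Dictionaries and Besov spaces.** Following [10], for an integer $R\ge1$ we put
$$\begin{aligned}
X_R(\Psi)&=\{\psi(2^j\cdot-a/R):\ \psi\in\Psi,\ j\in\mathbb Z,\ a\in\mathbb Z^d\},\\
X_\infty(\Psi)&=\{\psi(2^j\cdot-b):\ \psi\in\Psi,\ j\in\mathbb Z,\ b\in\mathbb R^d\},\\
\overline X(\Psi)&=\{\psi(\lambda\cdot-b):\ \psi\in\Psi,\ \lambda>0,\ b\in\mathbb R^d\}.
\end{aligned}$$
For a dictionary $\mathcal D$, let $\Sigma_n(\mathcal D)$ be the set of linear combinations of at most $n$ of its elements. Let $\sigma_n(f,\mathcal D)_p$ be the $L_p$ distance from $f$ to $\Sigma_n(\mathcal D)$.

We use the following standard property of the Besov spaces $B^\alpha_\tau(L_\tau)$, see [4, §7] and [9]. Let $1<p<\infty$, $\alpha>0$ and $1/\tau=\alpha/d+1/p$. Then every $f\in B^\alpha_\tau(L_\tau)$ has an $L_p$-convergent expansion in the $L_p$-normalized Meyer wavelets, and its coefficient sequence satisfies
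$$\|c(f)\|_{\ell_\tau}\le C|f|_{B^\alpha_\tau(L_\tau)}.\tag{2.3}$$
Schwartz functions belong to all these spaces.

**2.3. The weights of the direction set.** For $0\le k\le d$ let
$$m_k:=\min\{\#(\Xi\setminus F):\ F\subset\mathbb R^d\text{ a subspace of dimension }d-k\}.$$
A minimizing $F$ is spanned by vectors of $\Xi$. Adjoining to it one more vector of $\Xi$ shows that $m_{k-1}<m_k$ for $k\ge1$. Thus
$$0=m_0<m_1<\dots<m_d=N.$$
The number $m_1$ is the classical approximation order of $M$ [2]. In coding theory the $m_k$ are called generalized Hamming weights [18]. The number
$$\gamma:=\min_{1\le k\le d}m_k/k$$
is the fractional base packing number of $\Xi$, compare [8]. Finally, we put
$$E_k(n,R):=\max\big\{n^{-m_k/k},\,(nR^{d-k})^{-m_k/d}\big\},\qquad E(n,R):=\max_{1\le k\le d}E_k(n,R),$$
with the convention $E_k(n,\infty)=n^{-m_k/k}$. Note that
$$E_k(n,R)\ge n^{-N},\qquad E_k(n/\lambda,R)\le\lambda^NE_k(n,R)\quad(\lambda\ge1).\tag{2.4}$$

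## 3. Expanding a spline in the twice oversampled system

The result of this section plays the role of [10, Theorem 3.1]. The difference is that we need to expand one function at every fine scale.

**Theorem 3.1.** *Let $\Psi$ be admissible. There is an integer $l\ge1$ such that the compactly supported spline $\eta$ given by*
$$\hat\eta(\xi)=\Big(\sum_{i=1}^d\sin^2\pi\xi_i\Big)^l\hat M(\xi)$$
*has the following property. For every $j\ge0$, $\eta$ is a linear combination of the functions $\psi(2^j(\cdot-\lambda))$ with $\psi\in\Psi$, $\lambda\in2^{-j-1}\mathbb Z^d$ and $|\lambda|\le C$, where $C$ is independent of $j$.*

It applies to framelets by the following multivariate version of the UEP case of [10, Proposition 3.3].

**Proposition 3.2.** *If $\Psi$ is built by the UEP, then it is admissible.*

*Proof.* The identities (2.2) extend to $(\mathbb C\setminus\{0\})^d$ as identities between Laurent polynomials. At a common zero $z$ of the $P_\psi$ they give
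$$P_0(z)P_0(1/z)=1,\qquad P_0(\epsilon/z)=0\quad(\epsilon\ne\mathbf 1).$$
By the first identity, no $v\in\Xi$ has $z^v=-1$. By the second, for each $\epsilon\neq\mathbf 1$ there is then a $v\in\Xi$ with $\epsilon^v=-1$ and $z^v=1$.

Hence the vectors $v$ with $z^v=1$ span $(\mathbb Z/2\mathbb Z)^d$, and so they span $\mathbb R^d$. It follows that $z$ lies on the unit torus. There $|P_0(z)|=1$ forces $z^v=1$ for all $v\in\Xi$. Since $\Xi$ generates $\mathbb Z^d$, we get $z=\mathbf 1$. ∎

*Proof of Theorem 3.1.* By the Nullstellensatz there is an $l\ge1$ such that each product of $2l$ factors of the form $1-z_i$ can be written as $\sum_\psi Q_\psi P_\psi$ with Laurent polynomials $Q_\psi$.

Now let $z_i=e^{-2\pi i\xi_i/2^{j+1}}$. The refinement equation gives $\hat M(\xi)=U(z)\hat M(2^{-j-1}\xi)$, where $U$ has exponents of size $O(2^j)$. Moreover,
$$4\sin^2\pi\xi_i=(1-z_i^{2^{j+1}})(1-z_i^{-2^{j+1}})$$
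is $(1-z_i)^2$ times a Laurent polynomial with exponents of size $O(2^j)$. Hence $\hat\eta(\xi)$ is a linear combination of the functions
$$z^aP_\psi(z)\hat M(2^{-j-1}\xi)=z^a\hat\psi(2^{-j}\xi),\qquad |a|\le C2^j.$$
These are multiples of the Fourier transforms of $\psi(2^j(\cdot-2^{-j-1}a))$. ∎

## 4. A sparse grid adapted to the box spline

We first fix integer vectors in general position with respect to $\Xi$.

**Lemma 4.1.** *There is a basis $y_1,\dots,y_d$ of $\mathbb R^d$, consisting of integer vectors, with the following property. For every ordered basis $b=(b_1,\dots,b_d)$ taken from $\Xi$ and every $k$,*
$$y_k=\sum_{i<k}c_{ki}\,y_i+\ell_k,\qquad \ell_k=\ell_k^b=\sum_{i\ge k}c_{ki}\,b_i,\tag{4.1}$$
*with integers $c_{ki}$ depending on $b$, and $c_{kk}\neq0$. In particular, $\ell_1,\dots,\ell_d$ is a basis.*

*Proof.* Suppose that $(y_1,\dots,y_{k-1},b_k,\dots,b_d)$ is a basis for every $b$. Choose an integer vector $y_k$ outside the finitely many hyperplanes spanned by $y_1,\dots,y_{k-1},b_{k+1},\dots,b_d$. Multiply it by a common denominator of its coordinates in all these bases. Then (4.1) holds, and the hypothesis is satisfied for $k+1$. ∎

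For $s\in\mathbb N_0^d$ define the lattice
$$\Lambda_s=\mathbb Z^d+\sum_{k=1}^d2^{-s_k}\mathbb Z\,y_k.$$
Let $\mathcal C$ be the set of $s\in\mathbb N_0^d$ with $s_1\ge\dots\ge s_d$. For $s\in\mathcal C$ we write $t_k=s_k-s_{k+1}\ge0$, where $s_{d+1}=0$, and
$$w(s)=\sum_k(m_k-m_{k-1})s_k=\sum_km_kt_k.$$
Given real numbers $0=\tilde m_0<\tilde m_1<\dots<\tilde m_d$, we define $\tilde w$ in the same way. The main result of this section is the following.

**Theorem 4.2.** *For every $L\ge0$ there is a $\mathbb Z^d$-periodic signed measure $\mu$, supported on the union of the lattices $\Lambda_s$ with $s\in\mathcal C$ and $\tilde w(s)\le L$, whose Fourier coefficients satisfy $\hat\mu(0)=1$ and*
$$\Big(\sum_{\xi\in\mathbb Z^d\setminus\{0\}}\frac{|\hat\mu(\xi)|^q}{W(\xi)^q}\Big)^{1/q}\le C\sum_{r\in\mathcal C,\ \tilde w(r)>L}2^{-w(r)}\qquad(q>1).$$
*The constant $C$ is independent of $L$ and of the $\tilde m_k$.*

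The proof sorts the frequencies by their divisibility properties. For $\xi\in\mathbb Z^d$ let $\nu_k=\nu_k(\xi)$ be the least $j\ge1$ such that $2^j$ does not divide $y_k\cdot\xi$. If $y_k\cdot\xi=0$, put $\nu_k=\infty$.

Call $k$ a **record** of $\xi$ if $\nu_k<\infty$ and $\nu_k<\nu_i$ for all $i<k$. Every $\xi\ne0$ has a record. The **type** $r(\xi)\in\mathcal C$ is defined by
$$r_k=\max\{\nu_i:\ i\ge k,\ i\text{ a record}\},\qquad \max\emptyset:=0.$$

**Lemma 4.3.** *For $q>1$ and $r\in\mathcal C$ we have $\sum_{\xi\neq0,\ r(\xi)=r}W(\xi)^{-q}\le C2^{-qw(r)}$.*

*Proof.* Let $\xi\neq0$ have type $r$. Choose $b_d,\dots,b_1\in\Xi$, in this order, so that $b_k$ minimizes $|v\cdot\xi|$ among the $v\in\Xi$ outside the span of $b_{k+1},\dots,b_d$. Then $|b_1\cdot\xi|\ge\dots\ge|b_d\cdot\xi|$, and at least $m_k$ vectors $v\in\Xi$ satisfy $|v\cdot\xi|\ge|b_k\cdot\xi|$. Together with (4.1), this gives
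$$W(\xi)\ge\prod_k(1+|b_k\cdot\xi|)^{m_k-m_{k-1}},\qquad |\ell_k\cdot\xi|\le C|b_k\cdot\xi|.\tag{4.2}$$

The definition of a record shows that $\nu_i\ge r_i$ for every $i$. Hence $y_i\cdot\xi\in2^{r_k-1}\mathbb Z$ for $i\le k$, and (4.1) yields
$$\ell_k\cdot\xi=2^{r_k-1}a_k\quad\text{with }a_k\in\mathbb Z.$$

If $k$ is a record, then $r_k=\nu_k$. In this case $2^{r_k}$ divides $y_i\cdot\xi$ for $i<k$, but does not divide $y_k\cdot\xi$. So $a_k\neq0$, and $|b_k\cdot\xi|\ge c2^{r_k}$. For any other $k$, either $r_k=0$, or $r_k=r_i$ for a record $i>k$, and then $|b_k\cdot\xi|\ge|b_i\cdot\xi|\ge c2^{r_k}$.

Thus in all cases $1+|b_k\cdot\xi|\ge c\,2^{r_k}(1+|a_k|)$. Since $m_k-m_{k-1}\ge1$, (4.2) gives
$$W(\xi)\ge c\,2^{w(r)}\prod_k(1+|a_k|).$$
For fixed $r$ and $b$, the vector $a\in\mathbb Z^d$ determines $\xi$. We conclude by summing over $a$ and over the finitely many $b$. ∎

*Proof of Theorem 4.2.* For $s\in\mathbb N_0^d$ let $\mu_s$ be the invariant measure on $\Lambda_s$ with mass one per period. Then $\hat\mu_s(\xi)=1$ if $s_k<\nu_k(\xi)$ for all $k$, and $\hat\mu_s(\xi)=0$ otherwise.

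Define $\bar s\in\mathcal C$ by $\bar s_k=\max_{i\ge k}s_i$, and let $\mathcal A=\{s\in\mathbb N_0^d:\tilde w(\bar s)\le L\}$. This set is finite, and it is closed under decreasing any coordinate. We take the Smolyak combination
$$\mu=\sum_{s\in\mathcal A}\ \sum_{e\in\{0,1\}^d,\ e\le s}(-1)^{e_1+\dots+e_d}\mu_{s-e}.$$
Since $\Lambda_{s-e}\subset\Lambda_{\bar s}$, it has the stated support.

The Fourier coefficient of the inner sum is a product over $k$. The $k$-th factor is $1$ if $s_k=0$, it is $-1$ if $s_k=\nu_k$, and it is $0$ otherwise. Therefore
$$\hat\mu(\xi)=\sum_{Z\subset\{k:\ \nu_k<\infty\}}(-1)^{\#Z}\,\chi_{\mathcal A}(\nu^Z),\tag{4.3}$$
where $\nu^Z$ agrees with $\nu$ on $Z$ and vanishes elsewhere. In particular, $\hat\mu(0)=1$ and $|\hat\mu|\le2^d$.

Suppose that $Z$ contains an index that is not a record, and let $k$ be the largest such index. Let $i$ be the first index at which $\min(\nu_1,\dots,\nu_k)$ is attained. Then $i<k$, $i$ is a record, and $\nu_i\le\nu_k$. Adding $i$ to $Z$, or removing it from $Z$, changes neither $k$ nor $\overline{\nu^Z}$. These terms of (4.3) therefore cancel in pairs.

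Only the subsets $Z$ of the set of records remain, and for them $\overline{\nu^Z}\le r(\xi)$. If $\xi\ne0$ and $\tilde w(r(\xi))\le L$, then all these $\nu^Z$ lie in $\mathcal A$, so $\hat\mu(\xi)=0$. The theorem now follows from Lemma 4.3. ∎

## 5. Direct estimates and lower bounds

We can now state the main result.

**Theorem 5.1.** *Let $\Psi$ be admissible, for example built by the UEP. Let $1<p<\infty$ and $A=d(N+1)$. The following estimates hold for all $n\ge1$ and all $R\in\{2,4,8,\dots\}\cup\{\infty\}$, with constants independent of $n$ and $R$.*

(i) *For $\alpha>0$, $1/\tau=\alpha/d+1/p$ and $f\in B^\alpha_\tau(L_\tau)$,*
$$\sigma_n(f,X_R(\Psi))_p\le C\big(n^{-\alpha/d}+(\log2n)^AE(n,R)\big)\,|f|_{B^\alpha_\tau(L_\tau)}.$$

(ii) *For every nonzero Schwartz function $f$,*
$$c_f\,E(n,R)\le\sigma_n(f,X_R(\Psi))_p\le C_f\,(\log2n)^AE(n,R).$$

(iii) *Fix $0<\delta\le1$. If some $k_0$ satisfies $E_{k_0}(n,R)\ge n^\delta E_k(n,R)$ for all $k\neq k_0$, then the logarithm in* (ii) *can be omitted, with a constant that also depends on $\delta$.*

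**Corollary 5.2.** *Let $\Psi$ be admissible and $1<p<\infty$.*

(a) *For every nonzero Schwartz function $f$, uniformly for $R\in\{2,4,8,\dots\}$ and $n\ge R^{2dm_1}$,*
$$\sigma_n(f,X_R(\Psi))_p\asymp R^{-m_1(d-1)/d}\,n^{-m_1/d}.$$

(b) *Consider the Jackson inequality $\sigma_n(f,\mathcal D)_p\le Cn^{-\alpha/d}|f|_{B^\alpha_\tau(L_\tau)}$, where $1/\tau=\alpha/d+1/p$.*

- *For $\mathcal D=X_R(\Psi)$ with fixed $R\in\{2,4,8,\dots\}$, it holds if $\alpha<m_1$ and fails if $\alpha>m_1$.*
- *For $\mathcal D=X_\infty(\Psi)$ and $\mathcal D=\overline X(\Psi)$, it holds if $\alpha<d\gamma$ and fails if $\alpha>d\gamma$.*

*If $d\ge2$, then $d\gamma>m_1$.*

The lower bounds are proved in Section 5.1. In Section 5.2 we combine Theorems 3.1 and 4.2 to approximate a single smooth atom. In Section 5.3 we sum over atoms and finish the proofs.

**5.1. Lower bounds.** For a sublist $Y$ of $\Xi$ put $D_Y=\prod_{v\in Y}(v\cdot\nabla)$. The next result requires neither admissibility nor a dyadic ratio. Its proof adapts Bakhvalov's bump function method [1].

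**Proposition 5.3.** *Let $1<p<\infty$, and let $f\in L_p$ be of class $C^N$ on an open set on which $D_\Xi f\not\equiv0$. For all $1\le k\le d$ and all integers $n,R\ge1$,*
$$\sigma_n(f,\overline X(\Psi))_p\ge c_f\,n^{-m_k/k},\qquad \sigma_n(f,X_R(\Psi))_p\ge c_f\,(nR^{d-k})^{-m_k/d}.$$

*Proof.* Take a subspace $F$ of dimension $d-k$, spanned by vectors of $\Xi$, such that $Y=\Xi\setminus F$ has $m_k$ elements. The Fourier transform shows that $D_YM$ is a finite combination of integer translates of $M_{\Xi\cap F}$, which is a compactly supported measure on $F$. Hence:

$(*)$ each $D_Y\psi$ is supported in at most $C_0$ bounded pieces of planes $a/2+F$ with $a\in\mathbb Z^d$.

We use orthonormal coordinates whose first $k$ axes span $F^\perp$, with the first axis parallel to an integer vector $u$. After multiplying $f$ by a unimodular constant, we find an axis-parallel cube $Q$ on which $f$ is $C^N$ and $\operatorname{Re}D_Yf\ge c$.

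Let $S$ be an $n$-term approximant. Suppose that $Q$ contains disjoint open axis-parallel boxes with the following properties: all their sides are at least $h$, their total volume is at least $|Q|/4$, and $D_YS$ vanishes on each of them. Place an affine copy of one fixed nonnegative smooth bump in each box, and let $g$ be the sum of these copies. Integration by parts gives
$$c\le\Big|\int g\,D_Yf\Big|=\Big|\int(f-S)\,D_Yg\Big|\le Ch^{-m_k}\|f-S\|_p.\tag{5.1}$$

Let $S\in\Sigma_n(\overline X(\Psi))$. Subdivide $Q$ in the first $k$ coordinates only, into at least $2C_0n$ congruent boxes of width $h\asymp n^{-1/k}$. A translate of $F$ meets at most one of these open boxes. By $(*)$, $D_YS$ vanishes on at least half of them, and (5.1) gives the first estimate.

Let $S\in\Sigma_n(X_R(\Psi))$. For $J\in\mathbb Z$, consider the grid of open cubes of side $h=(2^{J+1}R|u|)^{-1}$ that has a vertex at the origin. Look at a term $\psi(2^j\cdot-a/R)$ of $S$.

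- If $j\le J$, then by $(*)$ its derivative $D_Y$ is supported in the hyperplanes $u\cdot x\in(2^{J+1}R)^{-1}\mathbb Z$. These meet none of the cubes.
- If $j>J$, the support consists of at most $C_0$ pieces parallel to $F$, each of diameter at most $C2^{-J}\le C'Rh$. It meets at most $CR^{d-k}$ cubes.

Take the least $J$ with $h^{-d}\ge C_1nR^{d-k}$, where $C_1$ is a large constant depending on $Q$. Then the cubes inside $Q$ on which $D_YS$ vanishes have total volume at least $|Q|/4$. Since $h\asymp(nR^{d-k})^{-1/d}$, (5.1) gives the second estimate. ∎

**5.2. Approximation of one atom.** From now on $\Psi$ is admissible, $\eta$ is the spline of Theorem 3.1, and $R=2^\rho$ with $\rho\in\{1,2,\dots,\infty\}$. We fix a finite exponent $\tilde p>\max(p,2)$. An **atom** is a function $\eta*h$, where $h$ is supported in $[-1,1]^d$ and $\|h\|_{C^{N+d+1}}\le1$. Atoms are uniformly bounded in $L_{\tilde p}$.

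**Proposition 5.4.** *Let $\varphi$ be either of the functions*
$$\varphi_1(n)=(\log2n)^{A-1}E(n,R),\qquad \varphi_2(n)=\max\Big\{E_{k_0}(n,R),\ n^\delta\max_{k\ne k_0}E_k(n,R)\Big\},$$
*where $1\le k_0\le d$ and $0<\delta\le1$ are fixed. For every atom $\eta*h$ and every $n\ge1$ there is an $S\in\Sigma_n(X_R(\Psi))$ with*
$$\|\eta*h-S\|_{\tilde p}\le C\varphi(n).$$
*The function $S$ is supported in a fixed ball and uses only scales $j\ge0$.*

*Proof.* Let $\mu$ be the measure of Theorem 4.2, with parameters chosen below, and put
$$S=\eta*(h\mu)=\sum_\lambda\mu(\{\lambda\})\,h(\lambda)\,\eta(\cdot-\lambda).$$

**The error.** By Poisson summation,
$$\hat S(\omega)-\hat\eta(\omega)\hat h(\omega)=\hat\eta(\omega)\sum_{\xi\ne0}\hat\mu(\xi)\hat h(\omega-\xi).$$
We have $W(\xi)\le W(\omega)W(\omega-\xi)$ and $W(\omega-\xi)|\hat h(\omega-\xi)|\le C(1+|\omega-\xi|)^{-d-1}$. So, by (2.1), the right-hand side is bounded in modulus by
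$$C\sum_{\xi\ne0}\frac{|\hat\mu(\xi)|}{W(\xi)}\,(1+|\omega-\xi|)^{-d-1}.$$
The Hausdorff–Young inequality and Theorem 4.2, with $q$ conjugate to $\tilde p$, give
$$\|\eta*h-S\|_{\tilde p}\le C\sum_{r\in\mathcal C,\ \tilde w(r)>L}2^{-w(r)}.\tag{5.2}$$

**The number of terms.** Fix $s\in\mathcal C$ with $\tilde w(s)\le L$, and put $j=\max(s_1-\rho,0)$. We expand all the translates $\eta(\cdot-\lambda)$ with $\lambda\in\Lambda_s\cap[-1,1]^d$ at this scale, using Theorem 3.1. This involves only the functions $\psi(2^j(\cdot-\lambda'))$ with
$$\lambda'\in\Lambda_s+2^{-j-1}\mathbb Z^d,\qquad|\lambda'|\le C.$$
They belong to $X_R(\Psi)$, because $\Lambda_s\subset2^{-s_1}\mathbb Z^d$, $s_1\le j+\rho$ and $\rho\ge1$. The lattice above has at most $\prod_k2^{\max(s_k,j+1)}$ points per period. Hence the number of terms in $S$ is at most
$$C\sum_{s\in\mathcal C,\ \tilde w(s)\le L}2^{\kappa(s)},\qquad \kappa(s):=\sum_{k=1}^d\max(s_k,\,s_1-\rho).\tag{5.3}$$

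The function $\kappa$ is convex on $\mathbb R^d$, and $\kappa(0)=0$. At the point $(t,\dots,t,0,\dots,0)$, whose first $k$ entries equal $t\ge0$, it takes the value
$$\kappa_k(t)=kt+(d-k)\max(t-\rho,0).$$
Therefore, for $L>0$ and every $s$ occurring in (5.3),
$$\kappa(s)\le\sum_k\frac{\tilde m_kt_k}{L}\,\kappa_k(L/\tilde m_k).\tag{5.4}$$
The function $\kappa_k$ has slopes between $1$ and $d$. For real $n'\ge1$ it satisfies
$$\kappa_k(t)\le\log_2n'\iff2^{-m_kt}\ge E_k(n',R).\tag{5.5}$$
By (2.4), the choice $S=0$ takes care of bounded $n$, so we may assume that $n$ is large.

**The bound $\varphi_1$.** Take $\tilde m_k=m_k$ and $n'=n/(C_1(\log n)^d)$, and define $L$ by $2^{-L}=E(n',R)$. Then $0<L\le N\log_2n$.

By (5.4) and (5.5), each of the at most $(1+L)^d$ summands in (5.3) is at most $n'$. So $S$ has at most $n$ terms if $C_1$ is large. By (5.2) and (2.4), the error is at most
$$C(1+L)^{d-1}2^{-L}\le C(\log n)^{d-1+dN}E(n,R).$$

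**The bound $\varphi_2$.** Put $\theta=\delta/((2d+1)N^2)$. Take $\tilde m_{k_0}=m_{k_0}$, and $\tilde m_k=m_k-\theta$ for the other $k\ge1$. Let $n'=n/C_1$, and define $L$ by $2^{-L}=\varphi_2(n')$. If $L\le0$, the choice $S=0$ suffices. Otherwise $0<L\le N\log_2n'$.

Write $t'=\sum_{k\ne k_0}t_k$, so that $w=\tilde w+\theta t'$. Summing first over $t_{k_0}$, we see that the right-hand side of (5.2) is at most $C2^{-L}\le C\varphi_2(n)$.

By (5.5), $\kappa_{k_0}(L/m_{k_0})\le\log_2n'$. For $k\ne k_0$, (5.5) and the bounds on the slopes give
$$\kappa_k(L/\tilde m_k)\le\kappa_k(L/m_k)+2d\theta L\le\log_2n'-\frac{\delta\log_2n'}{m_k}+2d\theta L\le\log_2n'-\theta L.$$
Insert these estimates in (5.4), and use $\tilde m_k\ge1/2$ and $\log_2n'\ge L/N$. We obtain
$$\kappa(s)\le\log_2n'-\frac{L-\tilde w(s)}{N}-\frac{\theta t'}{2}.$$
Summing again first over $t_{k_0}$, we find that (5.3) is at most $Cn'$. This is at most $n$ if $C_1$ is large. ∎

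**5.3. The Jackson inequality.** To add up the errors of many atoms we use a variant of a lemma of Temlyakov [16].

**Lemma 5.5.** *Let $\mathcal I$ be a finite set of dyadic cubes. For $I\in\mathcal I$, let $e_I$ be supported in a fixed concentric dilate of $I$ and satisfy $\|e_I\|_{\tilde p}\le|I|^{1/\tilde p-1/p}$. Then $\|\sum_{I\in\mathcal I}e_I\|_p\le C(\#\mathcal I)^{1/p}$.*

*Proof.* Let $p'$ and $q$ be the exponents conjugate to $p$ and $\tilde p$, so that $q<p'$. For $g$ with $\|g\|_{p'}=1$, put $G=(\mathcal M|g|^q)^{1/q}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Then $\|G\|_{p'}\le C$, and Hölder's inequality gives $|\int e_Ig|\le C|I|^{-1/p}\int_IG$. Hence
$$\Big\|\sum_Ie_I\Big\|_p\le C\Big\|\sum_I|I|^{-1/p}\chi_I\Big\|_p.$$
At each point, the sum on the right is bounded by a geometric series. It is therefore at most a constant times its largest term, and so at most $C(\sum_I|I|^{-1}\chi_I)^{1/p}$. Integration finishes the proof. ∎

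**Proposition 5.6.** *Let $\beta=\alpha/d>0$ and $1/\tau=\beta+1/p$, and let $\varphi$ be as in Proposition 5.4. Then*
$$\sigma_n(f,X_R(\Psi))_p\le Cn^{-\beta}\Big(1+\sum_{1\le2^i\le n}2^{i\beta}\varphi(2^i)\Big)|f|_{B^\alpha_\tau(L_\tau)}.$$

*Proof.* By (2.3) and the continuity of $\sigma_n$ in $L_p$, it suffices to prove the estimate for finite Meyer wavelet sums, with $\|c(f)\|_{\ell_\tau}$ in place of the seminorm.

The function $\hat\eta$ has no zeros in a punctured neighborhood of the origin. Hence, for some $j_0\ge0$, each of the $2^d-1$ Meyer generators $g$ satisfies $g(2^{-j_0}\cdot)=\eta*H_g$ with a Schwartz function $H_g$. The part of $f$ at wavelet level $j-j_0$ can thus be written as $2^{jd/p}(\eta*H_j)(2^j\cdot)$. Here $H_j$ is a combination of the translates $H_g(\cdot-2^{j_0}a)$, whose coefficients are a fixed multiple of the wavelet coefficients.

Cut $H_j$ by a smooth partition of unity consisting of the integer translates of a function supported in $[-1,1]^d$. This gives
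$$f=\sum_Id_I\,|I|^{-1/p}(\eta*h_I)(2^j\cdot-a),\qquad I=2^{-j}(a+[0,1]^d),$$
with atoms $\eta*h_I$ and numbers $d_I\ge0$. The rapid decay of the $H_g$ and their derivatives shows that the series converges absolutely in $L_p$, and that $\|d\|_{\ell_\tau}\le C\|c(f)\|_{\ell_\tau}$. We normalize so that $\|d\|_{\ell_\tau}=1$.

For $i\in\mathbb Z$ let $\mathcal I_i=\{I:2^i\le nd_I^\tau<2^{i+1}\}$. Then $\#\mathcal I_i\le n2^{-i}$, and $\mathcal I_i$ is empty if $2^i>n$. We discard the atoms in $\mathcal I_i$ for $i<0$. For $i\ge0$ we approximate each atom in $\mathcal I_i$ with $2^i$ terms, using Proposition 5.4. The approximants use only nonnegative scales, so the substitution $x\mapsto2^jx-a$ keeps their terms in $X_R(\Psi)$. The total number of terms is at most $\sum_Ind_I^\tau=n$.

By Lemma 5.5, the class $\mathcal I_i$ contributes an error of at most
$$C(2^i/n)^{1/\tau}(n2^{-i})^{1/p}\varphi(2^i)=Cn^{-\beta}2^{i\beta}\varphi(2^i),$$
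where $\varphi(2^i)$ is to be replaced by $1$ for $i<0$. Summing over $i$ gives the result. ∎

*Proof of Theorem 5.1.* The function $E(\cdot,R)$ is a maximum of at most $2d$ powers $\lambda n^{-e}$. Here $0\le\lambda\le1$, and the exponents $e\le N$ belong to a finite set that is independent of $R$.

Apply Proposition 5.6 with $\varphi_1$. A power with $e>\beta$ contributes $O(1)$ to the sum. A power with $e\le\beta$ contributes at most $C\lambda n^{\beta-e}(\log2n)^A$. This proves (i).

For Schwartz $f$ we may take $\beta>N$, and then $n^{-\beta}\le E(n,R)$ by (2.4). This gives the upper bound in (ii). If $f\neq0$, the Fourier transform shows that $D_\Xi f\not\equiv0$. The lower bound then follows from Proposition 5.3, since $X_R(\Psi)\subset\overline X(\Psi)$.

For (iii), apply Proposition 5.6 with $\varphi_2$ and $\beta>N$. All the sums are then geometric with increasing terms, so $\sigma_n(f,X_R(\Psi))_p\le C\varphi_2(n)$. Under the hypothesis of (iii), $\varphi_2(n)=E(n,R)$. ∎

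*Proof of Corollary 5.2.* For $k\ge2$ we have $E_k(n,R)\le n^{-(m_1+1)/d}$. If $n\ge R^{2dm_1}$, then
$$E_1(n,R)=(nR^{d-1})^{-m_1/d}\ge n^{-m_1/d-1/(2d)}.$$
So (a) follows from (ii) and (iii), with $k_0=1$ and $\delta=1/(2d)$.

Part (b) follows from (i) and Proposition 5.3, because $E(n,R)\le n^{-m_1/d}$ and $E(n,\infty)=n^{-\gamma}$. Finally, if $d\ge2$, then $dm_k/k>m_1$ both for $k=1$ and for $k\ge2$. ∎

## 6. Additional results and some open questions

**6.1. Examples.** For $d=1$ we have $E(n,R)=n^{-N}$ for every $R$, in agreement with [10]. Some standard multivariate cases are listed below. In the first row $e_i^{\,r}$ means that $e_i$ is repeated $r$ times, and similarly in the last row.

| Box spline | Directions | $(m_1,\dots,m_d)$ | $E(n,R)$ |
|---|---|---|---|
| Tensor product of order $r$ | $e_1^{\,r},\dots,e_d^{\,r}$ | $(r,2r,\dots,dr)$ | $\max\{(nR^{d-1})^{-r/d},\ n^{-r}\}$ |
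| Courant | $e_1,\ e_2,\ e_1+e_2$ | $(2,3)$ | $\max\{(nR)^{-1},\ n^{-3/2}\}$ |
| Zwart–Powell | $e_1,\ e_2,\ e_1\pm e_2$ | $(3,4)$ | $\max\{(nR)^{-3/2},\ n^{-2}\}$ |
| Three-direction quartic | $e_1^{\,2},\ e_2^{\,2},\ (e_1+e_2)^2$ | $(4,6)$ | $\max\{(nR)^{-2},\ n^{-3}\}$ |

In the last three cases, Theorem 5.1(iii) shows that $X_\infty(\Psi)$ approximates every nonzero Schwartz function with exact order $n^{-3/2}$, $n^{-2}$ and $n^{-3}$, respectively.

The next example shows that $m_1$ and $\gamma$ alone do not describe the error.

**Example 6.1.** Let $d=3$. Let $\Xi$ consist of $e_1$, $e_2$, $e_1+e_2$, $e_1-e_2$, $2e_1+e_2$ and four copies of $e_3$. Then $(m_1,m_2,m_3)=(4,5,9)$, and
$$E(n,R)=\begin{cases}(nR^2)^{-4/3},&R\le n^{1/3},\\ (nR)^{-5/3},&n^{1/3}\le R\le n^{1/2},\\ n^{-5/2},&R\ge n^{1/2}.\end{cases}$$
In the first range the limit is set by the singularities along planes. In the other two it is set by those along lines.

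**6.2. No Bernstein inequality for free translates.** In one variable, $\overline X(\Psi)$ satisfies a Bernstein inequality [10, Proposition 4.4]. In several variables this fails for every $\alpha>0$, already for $X_\infty(\Psi)$.

**Proposition 6.2.** *Let $d\ge2$, $1<p<\infty$, $\alpha>0$ and $1/\tau=\alpha/d+1/p$. The ratio $|S|_{B^\alpha_\tau(L_\tau)}/\|S\|_p$ is unbounded on the nonzero elements of $\Sigma_{2^{m_1}}(X_\infty(\Psi))$.*

*Proof.* Take $F$ and $Y$ as in the proof of Proposition 5.3, with $k=1$. For $\psi\in\Psi$ and small $\varepsilon>0$, apply to $\psi$ the $m_1$ difference operators with steps $\varepsilon v$, $v\in Y$. The result is
$$U_\varepsilon=\varepsilon^{m_1}M_{\varepsilon Y}*D_Y\psi\in\Sigma_{2^{m_1}}(X_\infty(\Psi)),$$
where $M_{\varepsilon Y}$ is the box spline measure with directions $\varepsilon v$, $v\in Y$. By $(*)$, $U_\varepsilon$ is supported within distance $C\varepsilon$ of finitely many bounded pieces of hyperplanes.

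For $v\in Y$, the list consisting of $\Xi\cap F$ and $v$ spans $\mathbb R^d$, so $D_{Y\setminus\{v\}}\psi$ is bounded. Hence $\|U_\varepsilon\|_\infty\le C\varepsilon^{m_1-1}$. Also $\varepsilon^{-m_1}U_\varepsilon\to D_Y\psi\ne0$ in the sense of distributions, so $\|U_\varepsilon\|_1\ge c\varepsilon^{m_1}$. By Hölder's inequality, $S_\varepsilon=U_\varepsilon/\|U_\varepsilon\|_p$ satisfies $|S_\varepsilon|\le C\varepsilon^{-1/p}$.

Its wavelet coefficients on cubes of side $h$ are therefore at most
$$C\varepsilon^{-1/p}h^{-d/p'}\min(\varepsilon,h)\min(1,h)^{d-1}\le C\big(\varepsilon^{1/p'}+\varepsilon^{(d-1)/p}\big).$$
Thus $\|c(S_\varepsilon)\|_{\ell_\infty}\to0$.

For $\tau<t<p$ we have the standard estimate $\|f\|_p\le C\|c(f)\|_{\ell_t}$, see [4, §7]. If $\|c(S_\varepsilon)\|_{\ell_\tau}$ stayed bounded, then $\|c(S_\varepsilon)\|_{\ell_t}$ would tend to zero, contradicting $\|S_\varepsilon\|_p=1$. The claim follows from (2.3). ∎

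**6.3. Open questions.** We have not settled the following points.

- The lower bound in Proposition 5.3 holds for every integer $R$, but our upper bounds need $R$ to be a power of two or infinite. Is the formula the same for odd $R$?
- We do not determine the exact power of $\log n$ when two indices $k$ tie. In the related cubature problem for tensor product splines, a logarithm is known to be necessary [17, §5].
- Framelets built by the Oblique Extension Principle are covered by Theorem 5.1 only when they are admissible. Can admissibility be replaced by a condition on the unit torus alone?

## 7. Conclusion

In one variable, oversampling a spline framelet system beyond the factor two does not change the order of approximation of smooth functions. In several variables, for UEP box spline framelets and dyadic ratios, it improves the asymptotic constant by a factor of order $R^{m_1(d-1)/d}$. If $R$ is allowed to grow with $n$, the gain continues, through regimes determined by the weights $m_k$, until the rate reaches $n^{-\gamma}$ up to logarithms. Arbitrary dilations cannot improve on that rate for any nonzero Schwartz function.

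The approximants are explicit. Each atom is sampled on a union of lattices, and the samples on each lattice are rewritten in framelets at the coarsest scale $j\ge0$ that the oversampling ratio permits. Our estimates count terms rather than bits, and the effect of quantizing the coefficients remains to be studied.
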